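# Limits of One-Sided Validity in Hybrid Controlled Trials: A Rigidity Theorem for Conformal Selective Borrowing

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal selective borrowing (Zhu, Yang and Wang, 2025) screens external controls with conformal $p$-values and uses the resulting estimator in a Fisher randomization test. The test is exact when the treatment has no effect. We ask whether it remains valid when the treatment helps no patient but may harm some. For a fixed threshold and finitely many covariate values, we consider all screens that converge to intervals which are continuous in the outcome law, marginally calibrated, regression equivariant, and centered at a reference law. Unless the endpoints are conditional quantiles at fixed levels near that law, there are such trials in which the one-sided test rejects with probability tending to one. Any positive fraction of biased external controls suffices. Conversely, within-stratum order statistics with constant borrowing weights give a test that is valid in finite samples. The least-squares residual score violates the condition. For exponential outcomes and thresholds above $\exp(-2)$, it fails even without external bias. Finally, for bounded outcomes without covariates, the published threshold rule, run with exact bootstrap variances, has worst-case mean squared error of order $n^{-1/2}$. It can report a significant benefit for a harmful treatment with probability arbitrarily close to one.

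## 1 Introduction

A hybrid controlled trial supplements a randomized trial with external controls (ECs), which may be biased. Zhu, Yang and Wang (2025), hereafter ZYW, proposed two safeguards. Conformal selective borrowing (CSB) discards ECs that look unusual next to the randomized controls. A Fisher randomization test (FRT) then repeats the analysis under redrawn assignments. Their Theorem 2.3 gives exact level under the sharp null of no effect, for any conformal score and any ECs.

A trial is usually meant to show benefit, and ZYW read their lung cancer analysis as evidence of a positive effect. This reading requires, at the least, error control under the *bounded null* that no patient benefits. The FRT based on a difference in means provides such control without modification (Caughey et al., 2023). ZYW list the extension to bounded and weak nulls as future work. We study how far it can go for their test.

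Our main result is a rigidity theorem. Within a broad class of screens on a finite covariate space, validity under the bounded null forces the limiting acceptance interval to lie between two true conditional quantiles at fixed levels, for all laws near a reference law. A screen required only to have marginal coverage must therefore have fixed conditional coverage, and its limit cannot pool information across covariate values. Every other screen in the class has worst-case one-sided error tending to one. Each permitted limit is attained by an order-statistic screen whose FRT, with constant weights, is exactly valid. The theorem thus identifies which limits in the class have a valid implementation.

We also examine two possible protections. Unbiased ECs are not enough: we give a failure with exponential outcomes and fully exchangeable ECs. Nor is ZYW's choice of threshold by estimated mean squared error (MSE). For bounded outcomes without covariates and exact bootstrap variances, its worst-case root MSE has exact order $n^{-1/4}$. Truncating the estimated squared bias restores the $n^{-1/2}$ rate but does not restore validity.

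### 1.1 Related work

**Hybrid controlled trials.** Kopp-Schneider et al. (2020) showed that strict type I error control rules out power gains when a uniformly most powerful test exists. Our question concerns error under harmful treatments instead. Rothenhäusler (2020) and Oberst et al. (2022) study the risk of selecting or combining unbiased and possibly biased estimators. The tutorial of Zhu et al. (2026) truncates the estimated squared bias and uses analytic variances. It also cautions that a significant FRT shows only that some patient was affected. To our knowledge, the validity of CSB under the bounded null has not been analyzed.

**Randomization inference.** Caughey et al. (2023), building on Rosenbaum (2002), proved that effect-increasing statistics give valid tests of bounded nulls. Our positive result applies their argument, while our main theorem is a necessary condition. Failures under weak nulls, and repairs by studentization, are studied by Chung and Romano (2013) and Wu and Ding (2021); see also Sudijono et al. (2026). For the difference in means, one-sided failure requires some patients to benefit. In our examples none does.

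**Conformal inference.** Order-statistic intervals go back to Wilks (1941). Vovk (2012) and Lei and Wasserman (2014) study the gap between marginal and conditional coverage. Chambers (2009) characterizes quantiles through monotonicity and equivariance under increasing transformations. We assume equivariance only under adding affine functions of the covariates, and obtain rigidity from calibration. One step uses the observation of Crandall and Tartar (1980) that monotone, translation-equivariant maps are nonexpansive.

## 2 Randomization inference under the bounded null

### 2.1 Preliminaries

The trial has $n$ i.i.d. patients $(X_i,Y_i(0),Y_i(1))$, and larger outcomes are better. Assignments $A_i$ are independent Bernoulli$(e)$ variables, independent of the patients, with $e\in(0,1)$ fixed. We observe $Y_i=Y_i(A_i)$. The arms have sizes $n_1$ and $n_0$, and $\tau=\mathbb E\{Y(1)-Y(0)\}$.

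An independent sample contains $n_{\mathcal E}$ i.i.d. ECs, with $n_{\mathcal E}/\{(1-e)n\}\to\kappa\in(0,\infty)$. In both sources, $X$ takes values in a finite set $\mathcal X\subset\mathbb R^d$ with probabilities $\pi_x>0$. A *law* $F=(F_x)$ is a family of conditional outcome distributions. The ECs have law $G$.

A *screen* maps the randomized controls, and possibly independent random numbers, to sets $\hat B_x\subset\mathbb R$. EC $j$ is borrowed if $Y_j\in\hat B_{X_j}$. For a conformal $p$-value and threshold $\gamma$, we have $\hat B_x=\{y:p(x,y)>\gamma\}$.

The *residual screen* uses the score $|y-\hat f(x)|$, where $\hat f$ is a least-squares fit with an intercept. Unless stated otherwise, it may use any of ZYW's four $p$-values: split with a fixed ratio, CV+ with a fixed number of balanced folds, jackknife+, or full conformal. The CV+ $p$-value (Barber et al., 2021) is
$$
p(x,y)=\frac{1+\sum_{i:A_i=0}\mathbb I\{|Y_i-\hat f_{-i}(X_i)|\ge|y-\hat f_{-i}(x)|\}}{n_0+1},
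$$
where $\hat f_{-i}$ omits the fold containing $i$. Jackknife+ has folds of size one.

Let $\mathcal T_x$, $\mathcal C_x$ and $\hat{\mathcal E}_x$ be the treated patients, randomized controls and borrowed ECs in stratum $x$. Writing $\bar Y$ and $s^2$ for empirical means and variances, we study
$$
T=\sum_x\frac{|\mathcal T_x|+|\mathcal C_x|}{n}\Big\{\bar Y_{\mathcal T_x}-\bar Y_{\mathcal C_x}-\hat w_x\big(\bar Y_{\hat{\mathcal E}_x}-\bar Y_{\mathcal C_x}\big)\Big\},\qquad
\hat w_x=\omega\Big(\frac{|\hat{\mathcal E}_x|}{|\mathcal C_x|},s^2_{\mathcal C_x},s^2_{\hat{\mathcal E}_x}\Big).\tag{1}
$$
Here $\omega:(0,\infty)^3\to(0,1]$ is any continuous function. ZYW's estimator, with its nuisance functions estimated within strata, is the case
$$
\omega(k,\sigma^2,v)=\frac{k\sigma^2}{k\sigma^2+v},\tag{2}
$$
which we also use at $v=0$. A stratum missing either arm contributes zero. By default, $\hat w_x=0$ if nothing is borrowed or the weight is undefined.

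### 2.2 One-sided and two-sided tests

Let $A^*$ be an independent copy of the assignment vector $A$. The statistic $T(A^*)$ holds the observed outcomes fixed and repeats all fitting, selection and tuning. Define
$$
p^+=\mathbb P_{A^*}\{T(A^*)\ge T(A)\},\qquad p^\pm=\mathbb P_{A^*}\{|T(A^*)|\ge|T(A)|\}.
$$
The bounded null is
$$
H_\le:\quad Y_i(1)\le Y_i(0)\ \text{ for every trial patient.}
$$
ZYW use $p^\pm$, for which a report of benefit is the event $\{T>0,\ p^\pm\le\alpha\}$. This event implies $p^+\le\alpha$. Since $H_\le$ implies $\tau\le0$, our counterexamples also apply to the one-sided weak null.

### 2.3 Failure without hidden bias

**Theorem 2.1.** *Suppose there are no covariates, and that $Y(0)$ and the ECs are standard exponential. Use the residual screen with fixed $\gamma\in(\exp(-2),1)$ and the weight (2). Let $q$ solve $2\exp(-1)\sinh q=1-\gamma$, and let*
$$
Y(1)=Y(0)-\delta\,\mathbb I\{|Y(0)-1-q|\le3\delta\}.
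$$
*For every sufficiently small fixed $\delta>0$, $T$ converges in probability to a positive constant and $p^\pm\to0$ in probability.*

The treatment moves a fraction of order $\delta$ of the outcomes down across the upper edge of the acceptance interval. This changes the mean by $O(\delta^2)$. Redrawn control groups contain treated patients, so their intervals are narrower by an amount of order $\delta$. The resulting change in the borrowed set outweighs the treatment effect.

## 3 Rigidity of conformal screening

We next ask which other scores could avoid this failure.

### 3.1 A class of screens

Consider laws whose components have finite variances and continuous positive densities on $\mathbb R$. Identify such a law $F$ with its quantile functions $Q=(Q_x)$, and put
$$
\|Q-R\|=\max_x\sup_{0<t<1}|Q_x(t)-R_x(t)|.
$$
Fix a reference law $Q^\circ$, such as a normal linear model. Let $\mathcal N_r$ be the set of these laws with $\|Q-Q^\circ\|<r$. For $g:\mathcal X\to\mathbb R$, the law $Q+g$ shifts stratum $x$ by $g(x)$.

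**Assumption 3.1 (Regular screen).** On some $\mathcal N_{r_0}$ there are real functionals $l_x<u_x$ with the following properties.

(i) (Limit) For i.i.d. controls from $Q$, $\mathbb P(y\in\hat B_x)$ tends to one if $l_x(Q)<y<u_x(Q)$, and to zero if $y\notin[l_x(Q),u_x(Q)]$.

(ii) (Continuity) The functionals $l_x$ and $u_x$ are continuous on $\mathcal N_{r_0}$ under weak convergence.

(iii) (Calibration) The levels $a_x(Q)=F_x(l_x(Q))$ and $b_x(Q)=F_x(u_x(Q))$ satisfy $\sum_x\pi_x(b_x-a_x)=1-\gamma$.

(iv) (Equivariance) For affine $g$, we have $l_x(Q+g)=l_x(Q)+g(x)$ and $u_x(Q+g)=u_x(Q)+g(x)$ whenever both laws are in $\mathcal N_{r_0}$.

(v) (Centering) Under $Q^\circ$, $\mathbb E(Y\mid X=x,\ l_x\le Y\le u_x)=\mathbb E(Y\mid X=x)$.

Part (iii) is the large-sample form of exact marginal coverage. Part (iv) is the usual property of a fitted regression that includes linear terms. Part (v) is needed only at the reference law, and holds when its errors and intervals are symmetric about the conditional mean. We do not assume that the endpoints are differentiable.

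### 3.2 Necessity of conditional quantiles

**Theorem 3.2.** *Let Assumption 3.1 hold, and fix any weight function $\omega$ in (1) and any $\rho\in(0,1)$. At least one of the following is true.*

*(a) There are $r>0$ and constants $0<a_x<b_x<1$ such that*
$$
l_x(Q)=Q_x(a_x),\qquad u_x(Q)=Q_x(b_x)\qquad\text{for all }x\text{ and all }Q\in\mathcal N_r.
$$

*(b) For every $r>0$ there is a data-generating law under which $p^+\to0$ in probability, although $-2r\le Y(1)-Y(0)\le0$. Both trial arms have laws in $\mathcal N_r$. The ECs have law $G_x=(1-\rho)F_x+\rho H_x$, where $F$ is the law of $Y(0)$ and $H$ is some law.*

The proof first shows that if (b) fails, both endpoints must be monotone in the outcome law. Their derivatives with respect to shifts of the strata then form Markov kernels on $\mathcal X$. Equivariance makes these martingale kernels, and calibration gives each a stationary distribution. A stationary martingale cannot move, so no stratum can influence another.

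**Corollary 3.3.** *Conclusion (b) holds in each of the following cases.*

*(i) The screen is the residual screen, $\gamma\in(0,1)$, and $Q^\circ$ is a normal linear model.*

*(ii) The screen satisfies Assumption 3.1, $l_x(Q)$ is affine in $x$ for every $Q$, and $|\mathcal X|>d+1$.*

Conformalized quantile regression with linear quantile fits (Romano et al., 2019) has the affine endpoints in (ii).

**Remark 3.4 (Studentization).** Theorem 3.2 also holds for $T/\hat\sigma$ under the following condition. Under the laws constructed in its proof, $\sqrt n\,\hat\sigma$ lies in one fixed compact subset of $(0,\infty)$ with probability tending to one, for both the observed and the redrawn assignment.

### 3.3 An exactly valid screen

Fix $0<a_x<b_x<1$. The *Wilks screen* takes $\hat B_x$ to be the closed interval between the order statistics of $\mathcal C_x$ with ranks $\lceil a_x|\mathcal C_x|\rceil$ and $\lceil b_x|\mathcal C_x|\rceil$. It amounts to two one-sided conformal tests within each stratum, with scores $y$ and $-y$. Its limit is $[Q_x(a_x),Q_x(b_x)]$.

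**Proposition 3.5.** *Use the Wilks screen and a constant weight $\hat w_x=w\in(0,1]$. If $\hat{\mathcal E}_x$ is empty, replace $\bar Y_{\hat{\mathcal E}_x}$ by the midpoint of $\hat B_x$. For any sample size, any known assignment distribution, any fixed ECs and any fixed potential outcomes satisfying $H_\le$,*
$$
\mathbb P_A(p^+\le\alpha)\le\alpha\qquad\text{for all }\alpha\in(0,1).
$$

Consequently, a limiting interval in our class can be realized near $Q^\circ$ by a statistic (1) with a valid one-sided FRT if and only if it has the form in Theorem 3.2(a).

## 4 Adaptive selection threshold

The preceding counterexamples create biases of constant order, which an adaptive threshold might avoid. We now include ZYW's Algorithm 1 in the test.

Throughout this section there are no covariates. We use the weight (2) and the residual screen with CV+ or jackknife+. Write $\hat\tau_\gamma$ for (1) at $\gamma\in\Gamma=\{0,0.1,\ldots,1\}$, so that $\hat\tau_1$ is the difference in means. With $D_\gamma=\hat\tau_\gamma-\hat\tau_1$, the algorithm chooses $\hat\gamma$ to minimize
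$$
M(\gamma)=D_\gamma^2-\hat{\mathbb V}(D_\gamma)+\hat{\mathbb V}(\hat\tau_\gamma).
$$
We take $\hat{\mathbb V}$ to be the exact bootstrap variance, resampling within each of the three groups and repeating the selection. The FRT uses $T=\hat\tau_{\hat\gamma}$ and recomputes $\hat\gamma$ for every assignment.

**Theorem 4.1.** *(a) If all outcomes lie in an interval of length $R$ and $n_0,n_1\ge1$, then*
$$
(\hat\tau_{\hat\gamma}-\hat\tau_1)^2\le R^2(1/n_0+1/n_1)^{1/2}.
$$

*(b) For any $\rho,\varepsilon\in(0,1)$ there are $c>0$ and a sequence of laws with the following properties. Outcomes lie in $[-3,4]$, $H_\le$ holds, and each EC has the law of $Y(0)$ with probability $1-\rho$. Moreover, $\sqrt n\,\hat\tau_1\to-\infty$ in probability, while for every $\alpha\in(0,1)$,*
$$
\liminf_n\ \mathbb P\big(\hat\tau_{\hat\gamma}\ge cn^{-1/4},\ p^\pm\le\alpha\big)\ge1-\varepsilon.
$$

*Hence the worst-case MSE of $\hat\tau_{\hat\gamma}$ over outcomes in $[-3,4]$ has exact order $n^{-1/2}$.*

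In (b), the trial alone detects harm while the hybrid analysis reports benefit. The excess-risk bound in ZYW's Theorem 3.5 therefore cannot be replaced by a uniform $o(n^{-1/2})$ bound, although no borrowing has MSE $O(n^{-1})$. Their theorem is not contradicted. It involves the largest sub-Gaussian parameter among the candidates, which does not vanish in our example.

The slow rate arises because the estimated squared bias can be very negative. Truncating it, as Zhu et al. (2026) do with analytic variances, gives
$$
M_+(\gamma)=\max\{D_\gamma^2-\hat{\mathbb V}(D_\gamma),0\}+\hat{\mathbb V}(\hat\tau_\gamma).
$$

**Proposition 4.2.** *Let $\hat\gamma$ minimize $M_+$, with exact bootstrap variances.*

*(a) We have $(\hat\tau_{\hat\gamma}-\hat\tau_1)^2\le4\hat{\mathbb V}(\hat\tau_1)$.*

*(b) For every $h>0$ there is a sequence of laws with uniformly bounded outcomes, satisfying $H_\le$, for which*
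$$
\liminf_n\ \mathbb P(\hat\tau_{\hat\gamma}>0,\ p^\pm\le\alpha)\ \ge\ \Phi(\sqrt2-h)\,\Phi\Big(\frac{h\sqrt e-z}{\sqrt{1-e}}\Big),
$$
*where $\Phi$ is the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$.*

At $\alpha=0.05$, the bound exceeds $0.08$ for $e=2/3$ and $h=2.4$. It exceeds $0.29$ for $h$ slightly above $z$ and $e$ close to one. The nominal probability of this directional error is $0.025$.

## 5 Discussion

Under the sharp null, the choice of conformal score affects only power. Under the bounded null, it can determine whether the one-sided error is at most $\alpha$ or tends to one. Within Assumption 3.1, conditional quantiles are the only limits that permit validity.

The counterexamples are asymptotic. They rule out a general finite-sample guarantee, but do not measure the error in a given small trial. Theorem 3.2 covers finite covariate spaces and interval-valued limits. Its condition (a) does not by itself make an implementation valid, and we make no power claim for the Wilks screen. Our results concern the usual FRT $p$-value and do not exclude other ways of calibrating a CSB statistic.

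## A Proofs

### A.1 Two lemmas

**Lemma A.1.** *Let $F$ have atomless components with finite variances. Let $m_F$ be its population least-squares fit, and put $S(s)=\mathbb P\{|Y-m_F(X)|\ge s\}$. If $S(q)=\gamma$ and $S$ is strictly decreasing near $q$, the residual screen satisfies Assumption 3.1(i) at $F$ with endpoints $m_F(x)\pm q$.*

*Proof.* Near the population values, each fit is a continuous function of the stratum frequencies and means. Deleting one observation, or adding a fixed one, changes these by $o_P(1)$ uniformly, because $\max_i|Y_i|=o_P(n)$. Thus all the fits used converge uniformly to $m_F$.

When they are within $\eta$ of $m_F$, each indicator in the $p$-value lies between the two indicators
$$
\mathbb I\{|Y_i-m_F(X_i)|\ge|y-m_F(x)|\pm2\eta\}.
$$
The law of large numbers and continuity of $S$ give $p(x,y)\to S(|y-m_F(x)|)$ in probability. ∎

Write $\mu(F_x)$ and $\sigma^2(F_x)$ for the mean and variance, and $B_x(F)$ for the limiting interval. Given $G$, define
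$$
c_x(F)=\omega\big(\kappa P,\sigma^2(F_x),v\big)\,\{m-\mu(F_x)\},
$$
where $P=G_x(B_x(F))$, and $m$ and $v$ are the mean and variance of $G_x$ conditioned on $B_x(F)$.

**Lemma A.2.** *Let $Y(0)$ and $Y(1)$ have laws $F$ and $F'$ with finite positive variances, and put $\bar F=(1-e)F+eF'$. Suppose Assumption 3.1(i) holds at $F$ and $\bar F$. Suppose each $G_x$ is atomless, has finite variance, and gives positive mass to $B_x(F)$ and $B_x(\bar F)$. Then, in probability,*
$$
T(A)\to t=\tau-\sum_x\pi_xc_x(F),\qquad T(A^*)\to t^*=-\sum_x\pi_xc_x(\bar F).
$$
*If $t>t^*$, then $p^+\to0$ in probability. If $t>|t^*|$, then $p^\pm\to0$ in probability.*

*Proof.* For $j=0,1,2$, dominated convergence gives
$$
\int|y|^j\,\mathbb P\{y\in\hat B_x\triangle B_x(F)\}\,dG_x(y)\to0.
$$
The ECs are independent of $\hat B_x$. We may therefore replace $\hat B_x$ by $B_x(F)$ in their normalized count, sum and sum of squares. The law of large numbers gives the first limit.

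The observed pairs $(X_i,Y_i)$ are i.i.d. with law $\bar F$ and are independent of $A^*$. Hence $T(A^*)$ is distributed as the statistic in a trial whose arms both have law $\bar F$, which gives the second limit.

Finally, if $t>t^*$, then $\mathbb E\,p^+=\mathbb P\{T(A^*)\ge T(A)\}\to0$. The same argument applies to $p^\pm$. ∎

### A.2 Proof of Theorem 2.1

The condition on $\gamma$ gives $0<q<1$. By Lemma A.1, the observed controls have limiting interval $[l,u]=[1-q,1+q]$. The exponential law has mass $P$, conditional mean $1-\eta$ and conditional variance $v$ on this interval, where
$$
P=2\exp(-1)\sinh q,\qquad \eta=q\coth q-1>0,\qquad v=1-\frac{q^2}{\sinh^2q}.
$$
Thus $-c(F)=\beta(q)$, where $\beta=\kappa P\eta/(\kappa P+v)>0$.

We claim that $\beta'(q)>0$. Differentiation gives
$$
qP'/P=1+\eta,\qquad q\eta'=\eta+v,\qquad qv'=2\eta(1-v).
$$
Comparing power series shows that $\eta\le q^2/3$ and $\sinh^2q-q^2\ge q^4/3$. The second inequality says $(1-v)/v\le3/q^2$. Therefore
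$$
q\Big(\log\frac v{P\eta}\Big)'=\frac{2\eta(1-v)}v-2-\eta-\frac v\eta<0.
$$
Both terms of $1/\beta=1/\eta+v/(\kappa P\eta)$ thus have negative derivative, which proves the claim.

We now find the interval under $\bar F$. The effect $\tau$ is $O(\delta^2)$, and the mean $\bar\mu$ and variance of $\bar F$ are both $1+O(\delta^2)$. For $|y-u|\le2\delta$, the treated distribution function equals $F(y+\delta)$. Near $l$ it equals $F(y)$. Writing $f$ for the exponential density, we obtain, uniformly in $|s|\le\delta$,
$$
\bar F\big([\bar\mu-q-s,\ \bar\mu+q+s]\big)=1-\gamma+s\{f(l)+f(u)\}+e\delta f(u)+o(\delta).
$$
The density of $\bar F$ is at least $(1-e)f$, so Lemma A.1 applies. The half-width is
$$
\bar q=q-k\delta+o(\delta),\qquad k=\frac{ef(u)}{f(l)+f(u)}\in(0,1).
$$
With $G$ exponential, $c$ is a smooth function of the control mean, control variance and half-width. Hence
$$
t=\beta(q)+O(\delta^2),\qquad t^*=\beta(q)-k\beta'(q)\delta+o(\delta).
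$$
For small $\delta$ we have $t>t^*>0$, and Lemma A.2 completes the proof. ∎

### A.3 Proof of Theorem 3.2 and Remark 3.4

Suppose (b) fails for some radius. We prove (a). Write $R\le Q$ for the pointwise order of quantile functions, and $l=(l_x)$, $u=(u_x)$. The quantiles of a mixture of two laws lie between those of its components, so each $\mathcal N_r$ is closed under such mixtures.

**Step 1: the endpoints are monotone.** Let $Q'\le Q$ have laws $F'$ and $F$. With $U$ uniform and independent of $X$, set $Y(1)=Q'_X(U)$ and $Y(0)=Q_X(U)$. If both laws are in $\mathcal N_r$, then $-2r\le Y(1)-Y(0)\le0$.

We claim that for some $r\in(0,r_0)$, all such pairs in $\mathcal N_r$ satisfy
$$
l(\bar F)\le l(F),\qquad u(\bar F)\le u(F).\tag{3}
$$
Otherwise there are pairs $Q_k'\le Q_k$, converging to $Q^\circ$ in norm, that violate the same inequality in the same stratum $x$. The means, variances and endpoints of $F_k$ and $\bar F_k$ converge to those of $Q^\circ$, and $\tau_k\to0$. We mark values at $Q^\circ$ by a circle. By (v), $l_x^\circ<\mu_x^\circ<u_x^\circ$.

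Let $H_k$ be uniform between the two endpoints that violate (3). Take
$$
G_x=(1-\rho)F_{k,x}+\rho H_k,\qquad G_{x'}=F_{k,x'}\quad(x'\ne x).
$$
In every stratum, the truncated moments of $F_k$ on either interval converge to those of $F^\circ$ on its own interval. By (v), $c_{x'}(F_k)$ and $c_{x'}(\bar F_k)$ tend to zero for $x'\ne x$.

Suppose $u_x(\bar F_k)>u_x(F_k)$. For large $k$, $H_k$ gives mass one to $B_x(\bar F_k)$ and mass zero to $B_x(F_k)$. Then $c_x(F_k)\to0$, while
$$
c_x(\bar F_k)\to w^\circ\,\frac{\rho\,(u_x^\circ-\mu_x^\circ)}{(1-\rho)(b_x^\circ-a_x^\circ)+\rho}>0.
$$
Here $w^\circ>0$ because the three arguments of $\omega$ have positive finite limits. Thus $t_k\to0$ and $t_k^*$ has a negative limit.

Suppose instead that $l_x(\bar F_k)>l_x(F_k)$. For large $k$, $H_k$ gives mass one to $B_x(F_k)$ and mass zero to $B_x(\bar F_k)$. The same calculation, with $l_x^\circ$ in place of $u_x^\circ$, shows that $c_x(F_k)$ has a negative limit and $c_x(\bar F_k)\to0$. Thus $t_k$ has a positive limit and $t_k^*\to0$.

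In both cases $t_k>t_k^*$ for all large $k$. Lemma A.2 then gives (b) at every radius, a contradiction. This proves (3).

One of $t_k,t_k^*$ tends to zero and the other does not. Their order therefore survives division by any two numbers in a fixed compact subset of $(0,\infty)$. The test plays no further role in the proof, so Remark 3.4 follows as well.

Now put $F^{(j)}=(1-e)^jF+\{1-(1-e)^j\}F'$. Then $F'$ is stochastically below $F^{(j)}$, and $F^{(j+1)}=(1-e)F^{(j)}+eF'$. Apply (3) repeatedly and let $j\to\infty$. By (ii),
$$
Q'\le Q\text{ in }\mathcal N_r\quad\Longrightarrow\quad l(Q')\le l(Q),\quad u(Q')\le u(Q).\tag{4}
$$

**Step 2: the average levels are constant.** Put $\bar a=\sum_x\pi_xa_x$ and $\bar b=\sum_x\pi_xb_x$. The levels are continuous at $Q^\circ$. After shrinking $r$, there are constants $s_x,s_x'$ with
$$
a_x(Q)<s_x<s_x'<b_x(Q)\qquad\text{for all }Q\in\mathcal N_r.
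$$
Choose smooth nondecreasing functions $\chi_x$ equal to zero on $(0,s_x]$ and to one on $[s_x',1)$. For $R\le Q$ in $\mathcal N_r$, define
$$
J_x=R_x+\chi_x(Q_x-R_x).
$$
Then $R\le J\le Q$. The derivative of $J_x$ is a convex combination of the derivatives of $R_x$ and $Q_x$, plus $\chi_x'(Q_x-R_x)\ge0$. It is continuous and positive, so $J\in\mathcal N_r$.

By (4),
$$
R_x(a_x(R))\le J_x(a_x(J))=R_x(a_x(J)),\qquad Q_x(b_x(J))=J_x(b_x(J))\le Q_x(b_x(Q)).
$$
Hence $a_x(R)\le a_x(J)$ and $b_x(J)\le b_x(Q)$. Calibration gives
$$
\bar a(R)\le\bar a(J)=\bar b(J)-(1-\gamma)\le\bar b(Q)-(1-\gamma)=\bar a(Q).
$$

Now take arbitrary $Q,R\in\mathcal N_{r/3}$ and put $\epsilon=\|Q-R\|$. Then $R-\epsilon\in\mathcal N_r$ and $R-\epsilon\le Q$. By (iv), $\bar a(R)=\bar a(R-\epsilon)\le\bar a(Q)$. Exchanging $Q$ and $R$ shows that $\bar a$, and hence $\bar b$, is constant on $\mathcal N_{r/3}$.

The same comparison in (4) gives $|l_x(Q)-l_x(R)|\le\|Q-R\|$, and likewise for $u_x$.

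**Step 3: equivariance extends to all shifts.** Fix $Q\in\mathcal N_{r/3}$, with distribution functions $F_x$ and densities $f_x$. On the open convex set $\{\theta\in\mathbb R^{\mathcal X}:Q+\theta\in\mathcal N_{r/3}\}$, define $L(\theta)=l(Q+\theta)$.

By Step 2, $L$ is Lipschitz, so Rademacher's theorem makes it differentiable almost everywhere. Let $K$ be its Jacobian at a point of differentiability. Monotonicity (4) and equivariance (iv) give
$$
K_{xx'}\ge0,\qquad\sum_{x'}K_{xx'}=1,\qquad\sum_{x'}K_{xx'}\,x'=x.
$$
By Step 2, $\sum_x\pi_xF_x(L_x(\theta)-\theta_x)$ is constant. Differentiating it gives
$$
\sum_x\nu_xK_{xx'}=\nu_{x'},\qquad\text{where }\nu_x=\pi_xf_x(L_x(\theta)-\theta_x)>0.
$$
These identities imply
$$
\sum_{x,x'}\nu_xK_{xx'}|x'-x|^2=\sum_{x'}\nu_{x'}|x'|^2-2\sum_x\nu_x|x|^2+\sum_x\nu_x|x|^2=0.
$$
Every term on the left is nonnegative, so $K$ is the identity. The Lipschitz function $L(\theta)-\theta$ has zero derivative almost everywhere and is therefore constant. Thus
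$$
l(Q+\theta)=l(Q)+\theta\qquad\text{whenever }Q,\ Q+\theta\in\mathcal N_{r/3}.\tag{5}
$$
The same argument applies to $u$, using $\bar b$.

**Step 4: each level is constant.** Let $Q,R\in\mathcal N_{r/9}$ agree in stratum $x$. Set $\theta_x=0$ and $\theta_{x'}=-\|Q-R\|$ for $x'\ne x$. Then $R+\theta\in\mathcal N_{r/3}$ and $R+\theta\le Q$. By (4) and (5),
$$
l_x(R)=l_x(R+\theta)\le l_x(Q).
$$
By symmetry equality holds, so $a_x$ depends only on $Q_x$. If we vary $Q_x$ alone, the other levels $a_{x'}$ and the average $\bar a$ stay fixed. Hence $a_x$ is constant on $\mathcal N_{r/9}$. The same holds for $b_x$, which proves (a). ∎

### A.4 Proof of Corollary 3.3

(i) Lemma A.1 gives the limit $m_F(x)\pm q(F)$, which is calibrated and equivariant. Within $\mathcal N_{r_0}$, weak convergence implies convergence of the means, because differences of quantiles are uniformly bounded. So $m_F$ is continuous, and so is the unique root $q(F)$. Centering follows from the symmetry of normal errors. Thus Assumption 3.1 holds.

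Suppose (a) held. Add to every $Q_x^\circ$ the same small, smooth, nonnegative, nonzero function with compact support in $(0,\min_xa_x)$. By (a), the endpoints do not move. But all stratum means increase by the same amount, so the midpoint $m_F(x)$ increases. This is a contradiction.

(ii) Under (a), $l(Q^\circ+\theta)-l(Q^\circ)=\theta$ for every small $\theta\in\mathbb R^{\mathcal X}$. The left side lies in a space of dimension at most $d+1<|\mathcal X|$, which is impossible. ∎

### A.5 Proof of Proposition 3.5

Fix a stratum. Let $\psi(l,u)$ be the mean of its ECs in $[l,u]$, or $(l+u)/2$ if there are none. Then $\psi(l,u)\in[l,u]$.

Increasing $u$ either adds ECs lying above the old value of $u$, leaves a nonempty selection unchanged, or raises the midpoint of an empty interval. So $\psi$ is nondecreasing in $u$. By reflection it is nondecreasing in $l$. Raising $u$ first and then $l$ shows that it is nondecreasing in the pair.

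Order statistics are nondecreasing in each observation. For a fixed assignment $a$, the statistic $T(a,y)$ is therefore nondecreasing in the treated outcomes and nonincreasing in the control outcomes.

The rest follows Caughey et al. (2023). Let $Y(a)$ be the outcome vector under assignment $a$, and put $V(a)=T(a,Y(a))$. Under $H_\le$ we have $Y_i(1)\le Y_i(A_i)\le Y_i(0)$, so $T(a,Y(A))\ge V(a)$ for every $a$. Hence
$$
p^+\ge\mathbb P_{A^*}\{V(A^*)\ge V(A)\}.
$$
Since $V(A)$ and $V(A^*)$ are i.i.d., the right side is at most $\alpha$ with probability at most $\alpha$. ∎

### A.6 Proof of Theorem 4.1

Let $\hat C_\gamma$ be the bootstrap covariance of $D_\gamma$ and $\hat\tau_1$. Expanding $\hat{\mathbb V}(\hat\tau_1+D_\gamma)$ gives
$$
M(\gamma)-M(1)=D_\gamma^2+2\hat C_\gamma.\tag{6}
$$
Since $M(\hat\gamma)\le M(1)$, the Cauchy–Schwarz inequality yields
$$
D_\gamma^2\le2\{\hat{\mathbb V}(D_\gamma)\hat{\mathbb V}(\hat\tau_1)\}^{1/2}\qquad\text{at }\gamma=\hat\gamma.\tag{7}
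$$
Part (a) follows from $\hat{\mathbb V}(D_\gamma)\le R^2$ and $\hat{\mathbb V}(\hat\tau_1)\le R^2(1/n_0+1/n_1)/4$. We turn to (b).

**Construction.** Let $t,h>0$ be constants chosen below, and give $Y(0)$ the following law $F_n$.

| Value | $-3$ | $-1$ | $1$ | $4$ |
|---|---|---|---|---|
| Probability | $\frac{4-\rho}{70}$ | $\frac9{20}$ | $\frac9{20}+\frac t{\sqrt n}$ | $\frac{3+\rho}{70}-\frac t{\sqrt n}$ |

Its mean is $\rho/10+O(n^{-1/2})$. Treatment changes an outcome of $4$ to $1$ with probability $n^{-1/3}$ and otherwise has no effect. Thus $H_\le$ holds, $\tau$ is negative of order $n^{-1/3}$, and $\sqrt n\,\hat\tau_1\to-\infty$.

Each EC is drawn from $F_n$ with probability $1-\rho$. Otherwise it equals
$$
v_n=(9+\rho)/100-hn^{-1/4}.
$$

**Selection.** A dagger marks bootstrap quantities. Their convergence in probability refers to the joint law of the sample and the resample.

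With probability tending to one, all fitted means in the sample and the resample lie in $(0,1/5)$. For every such fit, the residuals increase strictly along the list $v_n,1,-1,-3,4$. The corresponding $p$-values are
$$
1,\qquad1,\qquad0.55+o_P(1),\qquad\frac{N+1}{n_0+1},\qquad\frac{3+\rho}{70}+o_P(1),
$$
where $N$ counts the controls with outcome $-3$ or $4$. Since $N/n_0\to0.1$, the only uncertain decision is whether $-3$ is borrowed at $\gamma=0.1$.

For $\gamma\ne0.1$, the bounded variable $D_\gamma^\dagger$ therefore converges to a constant. So $\hat{\mathbb V}(D_\gamma)=o_P(1)$ and $\hat C_\gamma=o_P(n^{-1/2})$. By (6),
$$
\sqrt n\{M(\gamma)-M(1)\}\ge-o_P(1)\qquad(\gamma\ne0.1).\tag{8}
$$

The EC law conditioned on $\{-1,v_n,1\}$ has mean
$$
\frac\rho{10}-\frac{10\rho}{9+\rho}\,hn^{-1/4}+O(n^{-1/2}).
$$
If $-3$ is excluded, then $D_{0.1}=\{c_1h+o_P(1)\}n^{-1/4}$. If it is included, then $D_{0.1}=c_2+o_P(1)$. The constants $c_1,c_2$ are positive and do not depend on $t$ or $h$.

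**The bootstrap covariance.** Let $I^\dagger=\mathbb I\{(N^\dagger+1)/(n_0+1)>0.1\}$. Then $D_{0.1}^\dagger-c_2I^\dagger$ is bounded and tends to zero in probability. Given the data, $I^\dagger$ is independent of the resampled treated arm. By Cauchy–Schwarz,
$$
\hat C_{0.1}=-c_2\operatorname{Cov}^\dagger(I^\dagger,\bar Y_{\mathcal C}^\dagger)+o_P(n^{-1/2}).
$$
Let $\hat\Delta$ be the mean of the controls in $\{-3,4\}$ minus the mean of those in $\{-1,1\}$. Then $\hat\Delta\to\rho$, and
$$
\mathbb E^\dagger(\bar Y_{\mathcal C}^\dagger\mid N^\dagger)=\bar Y_{\mathcal C}+\hat\Delta\,(N^\dagger-N)/n_0.
$$
Put $Z_n=(0.1n_0-N)/(0.3\sqrt{n_0})$. It converges in law to a normal variable $Z$ with mean $t\sqrt{1-e}/0.3$ and variance one.

Given the data, $N^\dagger$ is binomial with parameters $n_0$ and $N/n_0$. The variable $(N^\dagger-N)/(0.3\sqrt{n_0})$ is asymptotically standard normal and has bounded second moment. With $\phi$ the standard normal density, it follows that
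$$
\mathbb E^\dagger\{I^\dagger(N^\dagger-N)\}=0.3\sqrt{n_0}\,\{\phi(Z_n)+o_P(1)\}.
$$
Therefore
$$
\sqrt n\,\hat C_{0.1}=-\frac{0.3\,c_2\,\rho\,\phi(Z_n)}{\sqrt{1-e}}+o_P(1).\tag{9}
$$

Choose $t$, and then $z_0$, so that $\mathbb P(1\le Z\le z_0)>1-\varepsilon$. Next choose $h$ so that $c_1^2h^2<0.6\,c_2\,\rho\,\phi(z_0)$.

On the event $\{1\le Z_n\le z_0\}$, we have $(N+1)/(n_0+1)\le0.1$ for large $n$, so $-3$ is excluded. By (6) and (9), $\sqrt n\{M(0.1)-M(1)\}$ is at most a negative constant plus $o_P(1)$. By (8), the algorithm chooses $\hat\gamma=0.1$ on this event, outside a set of vanishing probability. Since $\hat\tau_1=O_P(n^{-1/3})$, we then have
$$
\hat\tau_{\hat\gamma}\ge cn^{-1/4},\qquad c=c_1h/2.
$$

**The redrawn assignment.** Under $A^*$, both arms are i.i.d. from the pooled law. Its mass on $\{-3,4\}$ is below $0.1$ by an amount of order $n^{-1/3}$. Sampling and bootstrap errors are $O_P(n^{-1/2})$, so $I^\dagger\to0$.

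Now $D_\gamma^\dagger$ converges to a constant for every $\gamma\in\Gamma$, and all $\hat{\mathbb V}(D_\gamma)$ are $o_P(1)$. The redrawn difference in means is $O_P(n^{-1/2})$, so (7) gives $T(A^*)=o_P(n^{-1/4})$. Hence $\mathbb P_{A^*}\{|T(A^*)|\ge cn^{-1/4}\}\to0$ in probability, which proves (b).

Part (a) and $\mathbb E(\hat\tau_1-\tau)^2=O(n^{-1})$ bound the worst-case MSE by $O(n^{-1/2})$. Part (b), in which $\tau<0$, gives the matching lower bound. ∎

### A.7 Proof of Proposition 4.2

(a) At $\gamma=\hat\gamma$ we have $M(\gamma)\le M_+(\gamma)\le\hat{\mathbb V}(\hat\tau_1)=M(1)$, so (7) holds. Truncation also gives $\hat{\mathbb V}(\hat\tau_\gamma)\le\hat{\mathbb V}(\hat\tau_1)$, and hence $\hat{\mathbb V}(D_\gamma)\le4\hat{\mathbb V}(\hat\tau_1)$. Substituting this in (7) proves the claim.

(b) Put $\delta=n^{-1/3}$ and $\sigma_n=\{3(1-e)n\}^{-1/2}$. Let $Y(0)$ be uniform on $[-1,1]$, and set
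$$
Y(1)=Y(0)-\delta\,\mathbb I\{|Y(0)+0.1|\le3\delta\}.
$$
Then $\tau=-3\delta^2=o(\sigma_n)$. Give the ECs equal mass at $-h\sigma_n$, at $y_n=0.1+e\delta/4$, and at $0.15$.

The first and third points have population $p$-values tending to $1$ and $0.85$. That of $y_n$ is $0.9-e\delta/4$ under the control law and $0.9+e\delta/4+O(\delta^2)$ under the pooled law.

Apply the two-sided indicator bound from Lemma A.1, with Hoeffding's inequality for the fits and the Dvoretzky–Kiefer–Wolfowitz inequality for the empirical distributions. The sample and bootstrap $p$-values are within $e\delta/8$ of their population values, except with probability $O(n\exp(-c'n^{1/3}))$ for some $c'>0$. The statistics are bounded, so these exceptions change the bootstrap variances by $o_P(n^{-1})$.

For $\gamma\le0.8$, all ECs are borrowed. Then $D_\gamma$ has a nonzero limit and $\hat{\mathbb V}(D_\gamma)\to0$, so these thresholds are chosen with vanishing probability. Under $A^*$ the same holds for $\gamma=0.9$, because $y_n$ is borrowed.

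Thus $T(A^*)$ equals the difference in means with probability tending to one. By the central limit theorem, its two-sided randomization critical value is $\sigma_n\{z/\sqrt e+o_P(1)\}$.

Under the observed assignment, $\gamma=0.9$ borrows only the ECs at $-h\sigma_n$. Their weight (2) equals one, so
$$
\hat\tau_{0.9}=\bar Y_{\mathcal T}+h\sigma_n,\qquad D_{0.9}=\sigma_n(h-W),\qquad\text{where }W=-\bar Y_{\mathcal C}/\sigma_n.
$$
The same formulas hold in the resample, outside an event of exponentially small probability. It follows that
$$
\sigma_n^{-2}\{M_+(0.9)-M_+(1)\}=\max\{(h-W)^2-1,0\}-1+o_P(1).
$$
Up to an event of vanishing probability, borrowing occurs exactly when $|W-h|<\sqrt2$. When $W\ge h+\sqrt2$, the difference in means already exceeds $\bar Y_{\mathcal T}+h\sigma_n$. So $T\ge\bar Y_{\mathcal T}+h\sigma_n$ whenever $W>h-\sqrt2$.

Finally, $W$ and $\bar Y_{\mathcal T}/\sigma_n$ converge to independent centered normal variables with variances $1$ and $(1-e)/e$. The limiting probability that $W>h-\sqrt2$ and $\bar Y_{\mathcal T}/\sigma_n+h>z/\sqrt e$ is the stated product. ∎
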